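\documentclass[preprint,12pt]{elsarticle}
\usepackage{amsmath,amssymb,bm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\dd}{\,\mathrm{d}}

\begin{document}
\begin{frontmatter}

\title{Asymptotic optimality of WBE sequences in orthogonally invariant CDMA systems: a resampling approach}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Kitagawa and Tanaka found by the replica method that, among asymptotically orthogonally invariant ensembles of spreading sequences with a given power, Welch bound equality (WBE) sequences maximize the mutual information per user of a large overloaded code-division multiple-access (CDMA) system, even when the inputs are not Gaussian. We give a short and rigorous proof, valid for every input distribution with zero mean and unit variance and at every noise level. The mutual information is neither evaluated nor differentiated. By the chain rule, it is concave in each single eigenvalue of the correlation matrix. Redrawing the eigenvalues independently from their empirical distribution hardly changes it, and Jensen's inequality can then be applied to one eigenvalue at a time. For $K$ users and noise variance $\sigma^2$, the proof shows that no orthogonally invariant ensemble of total power $K$ exceeds the invariant WBE ensemble by more than $1/(2\sigma\sqrt K)$ nats per user.
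\end{abstract}

\end{frontmatter}

\section{Introduction}
When a wireless system serves more users than it has signal dimensions, interference between the users cannot be avoided. In code-division multiple-access (CDMA), the designer controls this interference through the spreading sequences, and it is natural to ask which sequences let the most information through. For Gaussian inputs the mutual information is a log-determinant. Rupf and Massey~\cite{RM} proved that it is largest for Welch bound equality (WBE) sequences, and Viswanath and Anantharam~\cite{VA} treated users of unequal power.

For the discrete inputs used in practice there is no such formula. The replica method predicts the large-system value of the mutual information, both for independent chips~\cite{Tanaka,GV} and for orthogonally invariant ensembles~\cite{TUK}. Kitagawa and Tanaka~\cite{KT} derived the prediction for invariant ensembles and general inputs. They maximized it over the limiting eigenvalue distribution, by way of the R-transform and the Hilbert transform, and concluded that WBE sequences remain optimal in this class. Their derivation assumes an exchange of limits, a continuation in the number of replicas, and replica symmetry. The prediction has since been proved for certain matrix products with a Gaussian factor~\cite{BMMK}, and for invariant ensembles under a high-temperature condition~\cite{LFSW}, in both cases by substantial arguments.

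The shortest rigorous route that we can assemble from the literature is a different one. Payar\'o and Palomar~\cite[Theorem~5]{PP} proved that the mutual information of a linear Gaussian channel is \emph{jointly} concave in the squared singular values; see also Lamarca~\cite{Lamarca}. Averaging over permutations, as Telatar~\cite{Telatar} did for Gaussian inputs, then gives the optimality of WBE sequences among invariant ensembles, even at finite size. The work in that route lies in the concavity theorem. It is proved by expressing the gradient of the mutual information through the error covariance of the posterior mean, differentiating that covariance, and determining the sign of the resulting Hessian.

The purpose of this paper is to show that the theorem of Kitagawa and Tanaka needs neither a formula for the limit nor joint concavity. Concavity in \emph{one eigenvalue at a time} is enough, and this is merely the fact that conditioning reduces entropy. It is a more primitive property than joint concavity: Kireeva and Mourrat~\cite{KM} showed that it persists for non-Gaussian channels on which joint concavity fails. We bridge the gap between the two by resampling the eigenvalues. The separate ingredients are standard and are credited where they appear, but we have not seen them combined in this way. From information theory we use only the chain rule, the nonnegativity of mutual information, and the maximum-entropy property of the Gaussian law~\cite{CT}.

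\section{Problem}
A real CDMA channel with $K$ users and spreading factor $L$ is described by
\begin{equation}
\bm y=S\bm x+\sigma\bm n,\qquad \sigma>0.
\end{equation}
The columns of the random $L\times K$ matrix $S$ are the spreading sequences, $\bm n$ is a standard Gaussian vector, and $S,\bm x,\bm n$ are independent. The input $\bm x$ has zero mean and identity covariance. This includes the independent, identically distributed symbols of~\cite{KT}. The quantity to be maximized is
\begin{equation}
C_K(S)=\frac1K I(\bm x;\bm y\,|\,S),
\end{equation}
measured in nats. We treat the overloaded case $\beta=K/L>1$, in which orthogonal sequences are unavailable. The large-system limit is $K\to\infty$ with $\beta$ and $\sigma$ fixed.

Two conditions are placed on the correlation matrix $R=S^TS$. The first is the power constraint
\begin{equation}
\Tr R=K. \label{eq:power}
\end{equation}
It holds whenever all sequences have unit norm, and it is the form in which the normalization enters the optimization in~\cite{KT}.

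The second is asymptotic orthogonal invariance: for every orthogonal $O$, the laws of $R$ and $O^TRO$ should agree in the limit. No distance between laws is specified in~\cite{KT}, and we use the Kantorovich distance. Let $\|\cdot\|_1$ be the trace norm, and put
\begin{equation}
\varepsilon_K(S)=\sup_{O,\phi}\bigl|\E\phi(R)-\E\phi(O^TRO)\bigr|, \label{eq:eps}
\end{equation}
where $O$ ranges over orthogonal matrices and $\phi$ over functions on positive semidefinite matrices with $|\phi(A)-\phi(B)|\le\|A-B\|_1/K$. We call $S$ \emph{asymptotically orthogonally invariant} if $\varepsilon_K(S)\to0$. Exact invariance gives $\varepsilon_K(S)=0$. Other readings of the condition are discussed after Theorem~\ref{thm:main}.

Let $U=[\bm u_1,\ldots,\bm u_K]$ be a Haar-distributed orthogonal matrix. The orthogonally invariant random WBE sequences are the columns of
\begin{equation}
W=\sqrt\beta\,[\bm u_1,\ldots,\bm u_L]^T.
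\end{equation}
This matrix satisfies the WBE condition $WW^T=\beta I$, the constraint~\eqref{eq:power}, and $\varepsilon_K(W)=0$. The eigenvalue distribution of $W^TW$ is
\begin{equation}
\rho^{\mathrm{WBE}}=(1-1/\beta)\,\delta_0+(1/\beta)\,\delta_\beta .
\end{equation}
Our task is to compare $C_K(S)$ with $C_K(W)$.

\section{Analysis}
\subsection{Properties of average mutual information via chain rule}
Consider an observation $A\bm x+\sigma\bm n$, where $A$ is any fixed matrix with $K$ columns, and let $R=A^TA$. Multiplying the observation by $A^T$ discards only an independent noise component, and produces a vector whose law given $\bm x$ is $\mathcal N(R\bm x,\sigma^2R)$. The information about $\bm x$ therefore depends on $A$ only through $R$. We denote it by $J(R)$, and write $\bm y_R$ for any such observation. Stacking two observations with independent noises adds their matrices $R$. (This is the matrix signal-to-noise ratio viewpoint of~\cite{RPD}.) Hence, for positive semidefinite $R$ and $D$, the chain rule gives
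\begin{equation}
J(R+D)-J(R)=I(\bm x;\bm y_D\,|\,\bm y_R)=h(\bm y_D\,|\,\bm y_R)-h(\bm y_D\,|\,\bm x). \label{eq:chain}
\end{equation}
The differential entropies $h$ are finite, because the observations have finite variance and contain independent Gaussian noise. Everything that we need to know about $J$ will be read off from~\eqref{eq:chain}.

First, the increment~\eqref{eq:chain} is nonnegative. Dropping the condition $\bm y_R$ and using the Gaussian bound on entropy shows that it is at most $\frac12\log\det(I+D/\sigma^2)\le\Tr D/(2\sigma^2)$. If $D$ is the positive part of $R'-R$, then $R+D-R'$ is positive semidefinite, so that $J(R')\le J(R+D)\le J(R)+\Tr D/(2\sigma^2)$. Thus
\begin{equation}
|J(R')-J(R)|\le\frac{\|R'-R\|_1}{2\sigma^2}. \label{eq:lip}
\end{equation}

Next, fix $U$ and take $R=\sum_{j=1}^L\lambda_j\bm u_j\bm u_j^T$ with $\lambda_j\ge0$. Let $f(s)$ denote $J(R)$ as a function of a single eigenvalue $\lambda_i=s$. We apply~\eqref{eq:chain} with $D=d\,\bm u_i\bm u_i^T$, $d\ge0$. We may take $\bm y_R$ to have the components $a_j=\sqrt{\lambda_j}\,\bm u_j^T\bm x+\sigma n_j$, and $\bm y_D$ to be the scalar $b=\sqrt d\,\bm u_i^T\bm x+\sigma n'$. Then
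\begin{equation}
f(s+d)-f(s)=h(b\,|\,\bm y_R)-\tfrac12\log(2\pi e\sigma^2). \label{eq:incr}
\end{equation}
Increasing $s$ amounts to stacking a further observation on $\bm y_R$, which cannot increase the conditional entropy. This is the usual diminishing-returns argument; see, e.g.,~\cite[Section~4]{KM}. So the increment~\eqref{eq:incr} is nonincreasing in $s$. As $f$ is continuous by~\eqref{eq:lip}, it is concave.

We also have $h(b\,|\,\bm y_R)\le h(b-ca_i)$ for every constant $c$. Since $\bm u_i^T\bm x$ has unit variance, the choice $c=\sqrt{sd}/(\sigma^2+s)$ makes the variance of $b-ca_i$ equal to $\sigma^2(\sigma^2+s+d)/(\sigma^2+s)$. The Gaussian bound now yields
\begin{equation}
0\le f(s+d)-f(s)\le\frac12\log\frac{\sigma^2+s+d}{\sigma^2+s}
=\frac12\int_s^{s+d}\frac{\mathrm dt}{\sigma^2+t}. \label{eq:log}
\end{equation}

Finally, we average over the eigenvectors and define
\begin{equation}
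F(\bm\lambda)=\E_U\,J\Bigl(\sum_{j=1}^L\lambda_j\bm u_j\bm u_j^T\Bigr),\qquad\bm\lambda\in[0,\infty)^L.
\end{equation}
Averaging preserves concavity and the bound~\eqref{eq:log}, which can be applied to the coordinates in turn. Permuting the columns of $U$ does not change its law. This proves the following.

\begin{proposition}\label{prop:F}
The function $F$ is symmetric, is concave in each variable when the others are held fixed, and satisfies
\begin{equation}
|F(\bm\lambda)-F(\bm\xi)|\le\frac12\sum_{i=1}^L\left|\int_{\lambda_i}^{\xi_i}\frac{\mathrm dt}{\sigma^2+t}\right|. \label{eq:Flip}
\end{equation}
\end{proposition}

\subsection{Optimizing spreading sequences via resampling}
Fix $\bm\lambda\in[0,\infty)^L$ with $\sum_i\lambda_i=K$. Draw $\xi_1,\ldots,\xi_L$ uniformly and \emph{with replacement} from the list $\lambda_1,\ldots,\lambda_L$. The $\xi_i$ are independent and have mean $\beta$. Independence allows us to use Jensen's inequality in one variable at a time:
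\begin{equation}
\E F(\xi_1,\xi_2,\ldots,\xi_L)\le\E F(\beta,\xi_2,\ldots,\xi_L)\le\cdots\le F(\beta,\ldots,\beta). \label{eq:jensen}
\end{equation}

It remains to see that resampling changes $F$ only slightly. We use the standard estimate for an empirical distribution on the line~\cite[Section~3]{BL}, which runs as follows. For $t\ge0$ let
\[
N(t)=\#\{i:\lambda_i>t\},\qquad M(t)=\#\{i:\xi_i>t\}.
\]
Then $\int_0^\infty N(t)\dd t=K$. The count $M(t)$ is binomial with mean $N(t)$ and variance at most $N(t)$, so $\E|M(t)-N(t)|\le\sqrt{N(t)}$. Since $F$ is symmetric, we may sort both $\bm\lambda$ and $\bm\xi$ in decreasing order before applying~\eqref{eq:Flip}. After sorting, the number of indices $i$ for which exactly one of $\lambda_i,\xi_i$ exceeds $t$ is $|M(t)-N(t)|$. Therefore, by the Cauchy--Schwarz inequality,
\begin{align}
\E|F(\bm\lambda)-F(\bm\xi)|
&\le\frac12\int_0^\infty\frac{\sqrt{N(t)}}{\sigma^2+t}\dd t\notag\\
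&\le\frac12\left(\int_0^\infty N(t)\dd t\int_0^\infty\frac{\mathrm dt}{(\sigma^2+t)^2}\right)^{1/2}
=\frac{\sqrt K}{2\sigma}. \label{eq:resample}
\end{align}
Together, \eqref{eq:jensen} and~\eqref{eq:resample} give the comparison that we need.

\begin{proposition}\label{prop:flat}
For every $\bm\lambda\in[0,\infty)^L$ with $\sum_i\lambda_i=K$,
\begin{equation}
F(\bm\lambda)\le F(\beta,\ldots,\beta)+\frac{\sqrt K}{2\sigma}.
\end{equation}
\end{proposition}

We return to a random matrix $S$ satisfying~\eqref{eq:power}, and let $\bm\lambda$ list the $L$ largest eigenvalues of $R=S^TS$. The other eigenvalues vanish, so $\sum_i\lambda_i=K$. By definition, $KC_K(S)=\E J(R)$ and $KC_K(W)=F(\beta,\ldots,\beta)$. By~\eqref{eq:lip}, the function $\phi=2\sigma^2J/K$ is admissible in~\eqref{eq:eps}. The Haar average of $J(O^TRO)$ over $O$ is $F(\bm\lambda)$, and hence
\begin{equation}
\left|C_K(S)-\frac1K\E F(\bm\lambda)\right|\le\frac{\varepsilon_K(S)}{2\sigma^2}. \label{eq:reduce}
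\end{equation}
Proposition~\ref{prop:flat} can now be applied to each realization of $\bm\lambda$.

Suppose in addition that the empirical eigenvalue distribution of $R$ converges weakly in probability to $\rho^{\mathrm{WBE}}$, so that the empirical distribution of $\bm\lambda$ converges to $\delta_\beta$. By~\eqref{eq:Flip} and $\sum_i(\lambda_i-\beta)=0$,
\begin{equation}
\frac1K\E|F(\bm\lambda)-F(\beta,\ldots,\beta)|
\le\frac1{\sigma^2K}\E\sum_{i=1}^L\max(\beta-\lambda_i,0)\longrightarrow0, \label{eq:attain}
\end{equation}
because $\max(\beta-t,0)$ is bounded and continuous for $t\ge0$. Proposition~\ref{prop:flat}, \eqref{eq:reduce} and~\eqref{eq:attain} complete the proof of the main result.

\begin{theorem}\label{thm:main}
Let $K>L$ and $\sigma>0$, let $\bm x$ have zero mean and identity covariance, and let $S$ satisfy $\Tr S^TS=K$ almost surely. Then
\begin{equation}
C_K(S)\le C_K(W)+\frac1{2\sigma\sqrt K}+\frac{\varepsilon_K(S)}{2\sigma^2}.
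\end{equation}
In particular, if $S$ is asymptotically orthogonally invariant, then in the large-system limit
\begin{equation}
\limsup_{K\to\infty}\,\bigl[C_K(S)-C_K(W)\bigr]\le0. \label{eq:limit}
\end{equation}
If moreover the empirical eigenvalue distribution of $S^TS$ converges weakly in probability to $\rho^{\mathrm{WBE}}$, then $C_K(S)-C_K(W)\to0$.
\end{theorem}

Kitagawa and Tanaka phrase their result in terms of $C=\lim_K C_K$. Whenever these limits exist, \eqref{eq:limit} is their assertion $C(S)\le C(W)$, and the last part of the theorem says that $\rho^{\mathrm{WBE}}$ is a maximizing eigenvalue distribution. We do not prove the existence of the limits or the replica formula for them, as the comparison requires neither. Inequality~\eqref{eq:limit} also does not require the eigenvalue distribution of $S^TS$ to converge or to have bounded support.

The conclusion is not tied to the definition~\eqref{eq:eps}. Take any notion of asymptotic invariance that includes exact invariance and under which $C$ is a functional of the limiting eigenvalue distribution, as it is in~\cite{KT}. With $U$ independent of $S$, the ensemble $SU$ has the same eigenvalues and is exactly invariant. The theorem then gives $C(S)=C(SU)\le C(W)$.

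The columns of $W$ have unit power on average, but not individually. The appendix shows that normalizing each of them costs nothing in the limit.

\section{Conclusion}
We have proved that orthogonally invariant random WBE sequences maximize the large-system mutual information per user among asymptotically orthogonally invariant ensembles of the same power, for all inputs with zero mean and identity covariance. Orthogonal invariance makes the mutual information a symmetric function of the eigenvalues, the chain rule makes it concave in each of them, and resampling provides the independence that Jensen's inequality needs. Resampling introduces an error of order $K^{-1/2}$, which the joint concavity theorem of~\cite{PP} would remove but which plays no role in the limit. Like~\cite{KT}, we make no claim about sequences outside the asymptotically invariant class, whose eigenvectors may be adapted to the input alphabet.

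\appendix
\section{Details of power normalization}
Exact invariance and unit-norm sequences are incompatible when $K>L$. Together they would give $\bm v^TR\bm v=1$ almost surely for each unit vector $\bm v$, and hence $R=I$, although $R$ has rank at most $L$. We check here that the optimal value is nevertheless attained in the limit by an asymptotically invariant ensemble with unit-norm sequences.

Let $\widehat W$ be obtained by normalizing the columns of $W$. The squared norm $d_k$ of the $k$th column of $W$ is $\beta$ times a $\mathrm{Beta}(L/2,(K-L)/2)$ variable. It has mean $1$ and variance $2(\beta-1)/(K+2)$. In the Frobenius norm, therefore,
\[
\E\|W-\widehat W\|_F^2=\sum_{k=1}^K\E(\sqrt{d_k}-1)^2\le\sum_{k=1}^K\E(d_k-1)^2\le2(\beta-1).
\]
Write $W^TW-\widehat W^T\widehat W=W^T(W-\widehat W)+(W-\widehat W)^T\widehat W$. Since $\|AB\|_1\le\|A\|_F\|B\|_F$ and $\|W\|_F=\|\widehat W\|_F=\sqrt K$, we get
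\[
\frac1K\E\|W^TW-\widehat W^T\widehat W\|_1\le\eta_K,\qquad\eta_K=\sqrt{\frac{8(\beta-1)}K}.
\]
As $W^TW$ is exactly invariant, the triangle inequality gives $\varepsilon_K(\widehat W)\le2\eta_K$. By~\eqref{eq:lip}, $|C_K(\widehat W)-C_K(W)|\le\eta_K/(2\sigma^2)$. The same computation gives $K^{-1}\E\|\widehat W\widehat W^T-\beta I\|_1\le\eta_K$, so $\widehat W$ also meets the WBE condition asymptotically.

\end{document}
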